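\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tH}{\widetilde{H}}

\begin{document}
\title{Interaction Decomposition without Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interaction decomposition (ID), in the sense of Iwasawa and Matsumori, splits a prediction function into main and interaction effect terms. This paper determines when an ID can be obtained without evaluating the function outside the region $S$ occupied by the data. This is possible exactly when a simplicial complex built from $S$ is Cohen--Macaulay. For open $S$, the same condition governs smooth functions. When it holds, we construct an ID that preserves smoothness and needs finitely many evaluations in $S$ per value. When it fails, derivatives do not help. We also find how many records are needed for $d$ independent uniform categorical features with $m$ levels each. With $N=m^d$ and $2^r<d$, the effects of order at most $r$ become obtainable at the sharp threshold $N^{1-2^{-r}}(r\log m)^{2^{-r}}$. The complete decomposition becomes obtainable at $\frac{d-1}{2}m^{d-1}\log m$, where we obtain the exact limiting probability.
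\end{abstract}

\section{Introduction}\label{s:intro}
This paper studies when the main and interaction effects of a prediction function can be obtained without extrapolation. A fitted function is reliable only where there are data, whereas partial dependence (PD) \cite{friedman} evaluates it at arbitrary combinations of feature values. Accumulated local effects (ALE) \cite{apley} and generalized functional ANOVA \cite{hooker} were both proposed to remove this defect.

Iwasawa and Matsumori \cite{im} formulated the requirements of an interaction decomposition (ID), gave a recursion that generates IDs, and showed that ALE is one. Their functions are defined at all combinations of feature values. They therefore leave open whether the requirements are compatible with the purpose of ALE. The definition of ALE does not settle this, because its interaction terms are integrals over rectangles, parts of which may contain no data. For generalized functional ANOVA, sufficient conditions for uniqueness are known \cite{stone,hooker,chastaing,idrissi}. Ferrere et al.\ \cite{ferrere} point out the ambiguity on sparse categorical supports, and Kuskova et al.\ \cite{kuskova} ask for a necessary and sufficient condition.

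The present study answers the question for every data region. The obstruction is topological: an ID without extrapolation exists exactly when a complex whose top faces are the records is Cohen--Macaulay. We then prove that this combinatorial condition also decides the problem for smooth functions of continuous features, and we determine the sample sizes at which randomly observed categorical data satisfy it. The related work in combinatorics and topology is credited after each theorem.

Section \ref{s:form} formulates the problem and Section \ref{s:thm} states the theorems. Section \ref{s:ex} applies them to particular regions and existing methods. The proofs are in Section \ref{s:proof}, and Section \ref{s:concl} concludes.

\section{Formulation}\label{s:form}
\subsection{Notations and Assumptions}
\subsubsection{Data Regions and Functions}
\begin{itemize}
\item Let $D:=\{1,\ldots,d\}$ and $\setminus j:=D\setminus\{j\}$. Feature $j$ takes values, called \emph{levels}, in an arbitrary set $\mathcal X_j$.
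\item The \emph{data region} is a nonempty set $S\subseteq\prod_j\mathcal X_j$, on which the prediction function is trusted. Its \emph{projection} to the features in $J\subseteq D$ is $S_J$.
\item A \emph{slice} of $S$ is a nonempty set obtained by fixing the levels of some features, possibly none. It is regarded as a data region in the remaining features, and is \emph{planar} if two remain.
\item A \emph{$j$-line} is obtained from $\prod_l\mathcal X_l$ by fixing all features except $j$. A \emph{plane} is obtained by fixing all but two.
\item $V_J$ is the space of all real functions on $S_J$, regarded as functions on $S$. In particular, $V_\emptyset=\R$.
\item We put $\cN_J:=\sum_{j\in J}V_{\setminus j}$ and $\cU_J:=\sum_{j\in J}V_{J\setminus\{j\}}$. Thus $\cN_J$ consists of the restrictions to $S$ of the functions with $\partial g/\partial\mathbf x_J=0$ in the notation of \cite{im}, and $\cU_J$ consists of the lower-order functions of $\mathbf x_J$.
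\end{itemize}

\subsubsection{Cycles and the Record Complex}
\begin{itemize}
\item $M(S)$ is the space of finitely supported signed measures on $S$. We write $\mu(f)$ for the integral and $\pi_J:M(S)\to M(S_J)$ for marginalization.
\item A \emph{$J$-cycle} is a $\mu\in M(S)$ that gives total mass zero to every $j$-line with $j\in J$. These form the space $Z_J(S)$. We write $Z(S)$, and say \emph{cycle}, when $J$ contains all the features.
\item A \emph{cube} is a set $\prod_{j\in J}\{a_j,b_j\}$ with all $a_j\ne b_j$. It supports the cycle $\bigotimes_{j\in J}(\delta_{a_j}-\delta_{b_j})$.
\item The \emph{record complex} $\Delta(S)$ is the abstract simplicial complex whose faces are the sets $\{(j,x_j):j\in J\}$ with $\mathbf x\in S$ and $J\subseteq D$. Its reduced real simplicial homology is $\tH_i(S)$. Note that $\tH_{d-1}(S)=Z(S)$.
\item $\Delta(S)$ is \emph{Cohen--Macaulay} if $\tH_i(T)=0$ for all $i\le k-2$ whenever $T$ is a slice with $k$ features. This is the usual definition over $\R$, as the complexes $\Delta(T)$ are the links of the faces.
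\end{itemize}

\subsection{Requirements of an ID without Extrapolation}
An \emph{ID of order $r$ on $S$} is a family of linear operators $\cH_J:V_D\to V_J$, $|J|\le r$, with the following properties, numbered as in \cite{im}.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P2)] Relevance: $\cH_J$ vanishes on $\cN_J$.
\item[(P3)] Lean Decomposability: $\sum_{K\subseteq J}\cH_K$ is the identity on $V_J$.
\item[(P4)] Idempotence: $\cH_J\cH_J=\cH_J$.
\item[(P5)] Operational Orthogonality: $\cH_K\cH_J=0$ for $K\ne J$.
\end{itemize}
We call $S$ \emph{$r$-admissible} if such a family exists. When all $J$ are included, we simply say \emph{ID on $S$} and \emph{admissible}.

An ID on the whole product induces an ID on $S$ if the values of its terms on $S$ depend only on $f|_S$. Conversely, Section \ref{s:pmain} constructs such an ID on the product for every admissible $S$. Admissibility therefore means precisely that extrapolation can be avoided.

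The other two requirements of \cite{im} involve the distribution of the features. Unbiasedness (P1) is arranged by replacing $\cH_\emptyset$ with $\E$ and every other $\cH_J$ with $(I-\E)\cH_J$. This preserves (P2)--(P5) and only needs integrable terms. The terms are integrable for finite $S$, and in Theorem \ref{t:open} for bounded Borel functions and distributions with compact support in $S$. Consistency with PD (P6) concerns independent features, whose support is a product, and there PD does not extrapolate.

\subsection{A Necessary Condition}
If $g\in V_J\cap\cN_J$, then (P2) and (P3) give $g=\sum_{K\subsetneq J}\cH_Kg$. An ID of order $r$ thus forces
\begin{equation}\label{e:alias}
V_J\cap\cN_J=\cU_J\qquad(|J|\le r).
\end{equation}
In words, a true interaction of $\mathbf x_J$ must not agree on $S$ with a function that has no such interaction.

\section{Theorems}\label{s:thm}
This section gives three theorems and a proposition on which they rest.

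\begin{thm}\label{t:cm}
A data region $S$ is admissible if and only if $\Delta(S)$ is Cohen--Macaulay. More generally, all slices of $S$ are $r$-admissible if and only if
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[$(A_r)$] every slice $T$ with $k$ features has $\tH_i(T)=0$ for $i\le\min(r-1,k-2)$.
\end{itemize}
\end{thm}
\begin{proof}
Combine (2) and (4) of Proposition \ref{p:main} below.
\end{proof}

\begin{rem}
For $d=2$ the condition is the classical connectedness of a block design. For finite $S$, the first assertion can also be deduced from commutative algebra. The $V_J$ are multigraded pieces of the face ring of $\Delta(S)$, an ID exists exactly when this ring is free over its colored parameters \cite{stanley,garsia}, and Reisner's criterion \cite{reisner} applies. In that setting $(A_r)$ is Serre's condition $(S_{r+1})$ \cite{murai}. Abstract decompositions of families of vector spaces are related to intersection conditions and acyclicity in \cite{sp,bennequin}. Our proof is direct and covers infinite $S$, as the next theorem requires.
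\end{rem}

For continuous features, a decomposition into arbitrary functions would be of little use. Moreover, a method that differentiates, as ALE does, might conceivably escape a combinatorial obstruction. The second theorem settles both points.

Let $S\subseteq\R^d$ be open. A \emph{template} is a map $s:\R^J\to\R^D$ such that each coordinate $s_j(y)$ is either a constant or, for $j\in J$, equal to $y_j$. We call $\cL:V_D\to V_J$ a \emph{stencil operator} if every point of $S_J$ has an open neighborhood $O$ on which
\[
(\cL f)(y)=\sum_i c_i(y)\,f(s^i(y))\qquad(f\in V_D),
\]
with finitely many smooth functions $c_i$ and templates $s^i$ satisfying $s^i(O)\subseteq S$. Such operators preserve Borel measurability, local boundedness, and the class $C^k$ for every $0\le k\le\infty$.

\begin{thm}\label{t:open}
For a nonempty open set $S\subseteq\R^d$, the following are equivalent.
\begin{enumerate}
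\renewcommand{\labelenumi}{(\arabic{enumi})}
\item $\Delta(S)$ is Cohen--Macaulay.
\item There is an ID on $S$ consisting of stencil operators.
\item There are linear maps $\cH_J$ from the bounded smooth functions on $\R^d$ to $V_J$ such that
\begin{itemize}
\item $\cH_Jf=0$ if, for some $j\in J$, $f$ does not depend on $x_j$;
\item $\sum_{K\subseteq J}\cH_Kf=f|_S$ if $f$ depends only on $\mathbf x_J$;
\item for each $J$ and $y\in S_J$, there is a compact $Q\subset S$ such that $(\cH_Jf)(y)$ depends only on $f|_Q$.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{rem}
The RP-based decomposition of \cite{im} fixes features at a single representative point. The ID in (2) can be viewed as a version of it in which the representative points and their weights change with the location, so that every evaluation stays in $S$.
\end{rem}

The third theorem concerns categorical data when $f$ is trusted only at observed combinations. Fix $d\ge2$, let $[m]:=\{1,\ldots,m\}$, and put $N:=m^d$. Draw a Poisson number, with mean $n$, of independent uniform records from $[m]^d$, and let $S$ be the set of observed cells. We let $m\to\infty$ and $n=n(m)\to\infty$, and write ``whp'' for ``with probability tending to one.''

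\begin{thm}\label{t:random}
Fix $1\le r\le d$ and $0<\varepsilon<1$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item Suppose $2^r<d$, and put
\[
n_r:=N^{1-2^{-r}}(r\log m)^{2^{-r}}.
\]
Then $S$ is whp $r$-admissible if $n\ge(1+\varepsilon)n_r$, and whp not if $n\le(1-\varepsilon)n_r$.
\item Suppose $2^r\ge d$. Then $S$ is whp $r$-admissible if $n\ge m^{d-1+\varepsilon}$, and whp not if $n\le m^{d-1-\varepsilon}$.
\item If $n=\frac12m^{d-1}\bigl((d-1)\log m+\log\log m+c_m\bigr)$ with $c_m\to c\in[-\infty,\infty]$, then
\[
\Pr(S\text{ is admissible})\longrightarrow\exp\Bigl(-\frac{d(d-1)^2}{4}\,e^{-c}\Bigr).
\]
\end{enumerate}
\end{thm}

\begin{rem}
Up to logarithms, main effects need $N^{1/2}$ records, pairwise interactions $N^{3/4}$, and three-way interactions $N^{7/8}$, until the exponent reaches $1-1/d$. All effects are obtainable when a fraction of order $(\log m)/m$ of the cells has been seen. This takes half as many records as seeing every combination of $d-1$ features.
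\end{rem}

\begin{rem}
Thresholds for the homology of random complexes begin with Linial and Meshulam \cite{lm}. The closest result to (3) that we know is that of Cooley et al.\ \cite{cooley}, on cohomology modulo $2$ of the complex generated by a non-partite random hypergraph. Part (3) concerns a $d$-partite complex and all of its links at once. Its proof builds on the idea of Hoffman, Kahle and Paquette \cite{hkp} of combining Garland's method with spectral estimates that tolerate vertices of small degree.
\end{rem}

\begin{prop}\label{p:main}
For every data region $S$, the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item $S$ is $r$-admissible $\Leftrightarrow$ \eqref{e:alias} holds $\Leftrightarrow$ $\pi_J:Z_J(S)\to Z(S_J)$ is onto for $|J|\le r$. In the last case we say that the cycles of $S_J$ \emph{lift}.
\item Projections of $r$-admissible regions are $r$-admissible. Slices of admissible regions are admissible.
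\item If $\tH_{k-2}(T)=0$ whenever $T$ is a slice of some $S_A$, $A\subseteq D$, and has $k$ features with $2\le k\le r+1$, then $S$ is $r$-admissible.
\item $(A_r)$ holds $\Leftrightarrow$ all slices of $S$ are $r$-admissible.
\item Admissibility is preserved by duplicating a level $a$ of a feature, that is, by adding a new level $a'$ with the same slice as $a$.
\end{enumerate}
\end{prop}

\section{Examples}\label{s:ex}
We now examine some concrete regions and methods.

\subsection{Regions with Connected Slices}
The following proposition covers all convex open sets, and also regions with holes such as spherical shells.

\begin{prop}
If $S\subseteq\R^d$ is open and every slice with at least two features is connected, then $S$ carries an ID consisting of stencil operators.
\end{prop}
\begin{proof}
We first prove a claim. Let $O\subseteq\R^k$ be a union of open boxes, and suppose that it meets every axis-parallel line in an interval or not at all. Then $Z(O)$ is spanned by cycles supported in single boxes of the union.

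The case $k=0$ is trivial. For $k\ge1$, write a cycle as $\nu=\sum_{i=1}^q\nu_i\otimes\delta_{t_i}$ with $t_1<\cdots<t_q$, and put $\sigma_i:=\nu_1+\cdots+\nu_i$. Then $\sigma_q=0$ and
\[
\nu=\sum_{i<q}\sigma_i\otimes(\delta_{t_i}-\delta_{t_{i+1}}).
\]
An atom $y$ of $\sigma_i$ is an atom of some $\nu_l$ with $l\le i$ and of some $\nu_l$ with $l>i$. Hence $\{y\}\times[t_i,t_{i+1}]\subseteq O$, and $\sigma_i$ is a cycle of the slice $x_k=t$ for every $t\in[t_i,t_{i+1}]$. By induction, it is a finite sum of cycles, each supported in the slice of one box. Thus $\sigma_i\otimes(\delta_{t'}-\delta_{t''})$ lies in the required span for $t',t''$ near $t$. Compactness of $[t_i,t_{i+1}]$ proves the claim.

Now let $J\subseteq A\subsetneq D$ and $l\notin A$. A nonempty intersection of $S_A$ with a line is a continuous image of a connected slice of $S$, so it is an interval. A $J$-cycle of $S_A$ is a sum of cycles of slices $O$ with feature set $J$. Since $S$ is open, each $O$ is a union of open boxes, each of which lies in $S_{A\cup\{l\}}$ after one suitable level of feature $l$ is appended. By the claim, every $J$-cycle of $S_A$ is the marginal of a $J$-cycle of $S_{A\cup\{l\}}$. Adding the features one at a time shows that all cycles lift. Apply Proposition \ref{p:main}(1) and Theorems \ref{t:cm} and \ref{t:open}.
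\end{proof}

\subsection{ALE on a Curved Region}
Connectedness of $S$ alone is not enough. The region
\[
S=\{\mathbf x\in\R^3:\ |x_1|<3,\ |x_2-x_1|<1,\ |x_3-x_1^2|<1\}
\]
is diffeomorphic to an open box. In its slice $x_3=5$, however, $x_1$ and $x_2$ have the same sign, so $\tH_0\ne0$. The resulting obstruction can be written explicitly.

\begin{prop}
There is a bounded smooth function that vanishes near the closure of $S$ and whose $\{1,3\}$ term is not identically zero on $S$ under any method satisfying (P2) and (P3).
\end{prop}
\begin{proof}
Take bounded smooth $\varphi,\psi$ such that $\varphi$ vanishes on $(-\infty,4]$ and is nonconstant on $(4,6)$, and $\psi(t)=\operatorname{sign}t$ for $|t|\ge1/2$. Then $f=\varphi(x_3)(\psi(x_1)-\psi(x_2))$ vanishes near the closure of $S$. By (P2) and (P3), its $\{1,3\}$ term has the form $\varphi(x_3)\psi(x_1)-a(x_1)-b(x_3)$. If this vanished at $(\pm\sqrt5,t)$ for all $4<t<6$, subtraction would show that $\varphi$ is constant there.
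\end{proof}

Thus, however ALE is completed on the parts of its rectangles that contain no data, on this region it either extrapolates or is not an ID.

\subsection{Weakly Dependent Categorical Features}
For a finite region $T$ with two features, let $\rho(T)$ be the maximal correlation of the features under the uniform distribution on $T$. This is the second singular value of the matrix $(\mathbf 1_T(a,b)/\sqrt{d_ad_b})$, where $d_a$ and $d_b$ are the sizes of the nonempty rows and columns. It is zero if there is only one row or column. The next criterion is an instance of Garland's method \cite{garland}; see \cite{dj} for decompositions obtained from similar hypotheses.

\begin{prop}\label{p:garland}
Let $S$ be finite and $d\ge2$. If $\rho(T)<1/(d-1)$ for every planar slice $T$ of every $S_A$, $A\subseteq D$, then $S$ is admissible.
\end{prop}
\begin{proof}
Let $\rho$ be the largest of these correlations. Give a slice $T$ of a projection, with $k\ge2$ features, the uniform distribution. After signs are absorbed, a $(k-2)$-cocycle of $\Delta(T)$ is a tuple $(g_j)$ such that $g_j$ does not depend on $x_j$ and $\sum_jg_j=0$ on $T$. The coboundaries are spanned by the tuples with $g_j=h=-g_l$ and all other entries zero, where $h$ depends on neither $x_j$ nor $x_l$.

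If a cocycle is orthogonal to all coboundaries, then $g_j$ and $g_l$ have equal means on every slice with features $j,l$. Hence $\E[g_jg_l]\ge-\rho\|g_j\|\|g_l\|$, and
\[
0=\Bigl\|\sum_jg_j\Bigr\|^2\ge\bigl(1-(k-1)\rho\bigr)\sum_j\|g_j\|^2.
\]
The cocycle is therefore zero, so $\tH_{k-2}(T)=0$. Apply Proposition \ref{p:main}(3).
\end{proof}

\begin{rem}
Higher homology does occur. Let $S$ consist of the $18$ points of $[3]^3$ with exactly two equal coordinates. Under the uniform distribution the features are pairwise independent, and each planar slice of $S$ has $\rho=1/2$. Nevertheless,
\[
\mathbf 1[x_1=x_2]=1-\mathbf 1[x_1=x_3]-\mathbf 1[x_2=x_3]\quad\text{on }S,
\]
which violates \eqref{e:alias}. Here $\Delta(S)$ is a torus.
\end{rem}

\subsection{Generalized Functional ANOVA}
Let $P$ have finite support $S$, and let $W_J$ be the orthogonal complement of $\cU_J$ in $V_J\subseteq L^2(P)$. A generalized functional ANOVA of $f$ is a representation $f=\sum_Jf_J$ with $f_J\in W_J$.

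\begin{prop}
Every $f$ has a unique generalized functional ANOVA if and only if $\Delta(S)$ is Cohen--Macaulay. In that case the maps $f\mapsto f_J$ form an ID on $S$.
\end{prop}
\begin{proof}
By induction, $V_J=\sum_{K\subseteq J}W_K$. If the sum for $J=D$ is direct, its component maps therefore satisfy (P2)--(P5). Conversely, for any ID on $S$, the restriction of $\cH_J$ to $V_J$ is a projection with kernel $\cU_J$, so the range of $\cH_J$ has dimension $\dim W_J$. As $V_D$ is the direct sum of these ranges, $\sum_J\dim W_J=\dim V_D$, and the sum of the $W_J$ is direct. Apply Theorem \ref{t:cm}.
\end{proof}

\begin{rem}
Section 4.5 of \cite{im} states that generalized functional ANOVA is not an ID. With the definition above and finite support, it is one whenever it is unique. When it is not unique, no other ID avoids extrapolation either.
\end{rem}

\section{Proof}\label{s:proof}
\subsection{Proof of Proposition \ref{p:main}}\label{s:pmain}
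Let $T$ be a region with $k\ge2$ features, one of which is $l$. Write $T^a$ for its slices $x_l=a$ and $T_{\setminus l}$ for the projection that omits $l$. The complex $\Delta(T)$ is obtained from $\Delta(T_{\setminus l})$ by attaching a cone over each $\Delta(T^a)$. The homology sequence of the pair gives the exact sequence
\begin{equation}\label{e:les}
\bigoplus_a\tH_i(T^a)\to\tH_i(T_{\setminus l})\to\tH_i(T)\to\bigoplus_a\tH_{i-1}(T^a).
\end{equation}
For $i=k-2$, the first map is the marginalization $Z_{\setminus l}(T)\to Z(T_{\setminus l})$.

\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item The space $V_D$ is the algebraic dual of $M(S)$, and $Z_J(S)$ is the kernel of $M(S)\to\bigoplus_{j\in J}M(S_{\setminus j})$. Its annihilator is the image of the transpose, namely $\cN_J$. Hence, in $V_J$, the annihilator of $\pi_JZ_J(S)$ is $V_J\cap\cN_J$. Likewise, that of $Z(S_J)$ is $\cU_J$. This proves the second equivalence. We have seen that \eqref{e:alias} is necessary.

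Suppose that cycles lift. We construct $\cH_J$ by induction on $|J|$, in such a way that each functional $f\mapsto(\cH_Jf)(y)$ belongs to $M(S)$. Let $\cH_\emptyset$ be evaluation at a point of $S$. For $J\neq\emptyset$, put
\[
\cR_J:=I-\sum_{K\subsetneq J}\cH_K.
\]
By (P2) and (P3) for smaller sets, $\cR_J$ vanishes on each $V_{J\setminus\{j\}}$, $j\in J$, and hence on $\cU_J$. Since $I-\cR_J$ maps into $\cU_J$, we get $\cR_J^2=\cR_J$. For $y\in S_J$, the functional $g\mapsto(\cR_Jg)(y)$ on $V_J$ is thus a cycle of $S_J$. Choose a lift $\mu_y$ and define $(\cL_Jf)(y):=\mu_y(f)$. Then
\begin{equation}\label{e:L}
\cL_J=0\ \text{ on }\cN_J,\qquad \cL_J=\cR_J\ \text{ on }V_J.
\end{equation}
Following the recursion of \cite{im}, set $\cH_J:=\cR_J\cL_J$. Properties (P2) and (P3) follow from \eqref{e:L}. If $K\not\subseteq J$, then $V_J\subseteq\cN_K$, so $\cH_K\cH_J=0$. If $K\subsetneq J$, then $\cH_K\cR_J=0$ by induction. This proves (P5), and applying (P3) to $\cH_Jf$ gives (P4).

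The same construction works on the whole product, where all cycles lift. If we start from a point of $S$ and choose $\mu_y$ in $Z_J(S)$ whenever $y\in S_J$ and $|J|\le r$, the corresponding values depend only on $f|_S$.

\item For $J\subseteq A$, a lift to $S$ marginalizes to a lift to $S_A$. This proves the first assertion.

Let $S$ be admissible, let $T$ be the slice $\mathbf x_B=b$, and let $g$ belong to the space $V_J\cap\cN_J$ of $T$. Its extension by zero, $\tilde g$, belongs to the space $V_{J\cup B}\cap\cN_J$ of $S$. In $\tilde g=\sum_{K\subseteq J\cup B}\cH_K\tilde g$, the terms with $K\supseteq J$ vanish because $\cN_J\subseteq\cN_K$. Restricting to $T$ gives $g\in\cU_J$, and (1) applies.

\item Let $1\le|J|\le r$, $J\subseteq A$ and $l\notin A$. The map $Z_J(S_{A\cup\{l\}})\to Z_J(S_A)$ is the direct sum of the maps $Z_J(T)\to Z(T_J)$ over the slices $T$ of $S_{A\cup\{l\}}$ with feature set $J\cup\{l\}$. These are onto by \eqref{e:les}. Adding one feature at a time lifts every cycle of $S_J$. The case $J=\emptyset$ is trivial.

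\item Every slice of a projection is a projection of a slice. The first three terms of \eqref{e:les} therefore show that $(A_r)$ passes to projections, and it clearly passes to slices. By (3), it implies that all slices are $r$-admissible.

For the converse we use induction on $d$, the case $d\le1$ being trivial. Fix a feature $l$. By (2) and induction, $S_{\setminus l}$ and all proper slices satisfy $(A_r)$. Let $0\le i\le\min(r-1,d-2)$ and take $T=S$ in \eqref{e:les}. The last term vanishes, so $\tH_i(S)$ is the cokernel of the first map. If $i\le d-3$, the target of that map is zero. If $i=d-2$, then $d-1\le r$ and the map is onto by (1).

\item Let $S'$ result from duplicating the level $a$ of feature $j$, and let $\nu\in Z(S'_J)$. If $j\notin J$, then $S'_J=S_J$ and $\nu$ lifts to $S\subseteq S'$. Otherwise, let $\delta_{a'}\otimes\nu'$ be the part of $\nu$ at the level $a'$, and write
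\[
\nu=\bar\nu+(\delta_{a'}-\delta_a)\otimes\nu'.
\]
Here $\nu'$ is a cycle of $(S^a)_{J\setminus\{j\}}$, and consequently $\bar\nu$ is a cycle of $S_J$. By (1) and (2), they lift to $\mu'$ on $S^a$ and $\bar\mu$ on $S$. Then $\bar\mu+(\delta_{a'}-\delta_a)\otimes\mu'$ lifts $\nu$. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{t:open}}
The implication (2)$\Rightarrow$(3) is immediate.

\medskip\noindent
(1)$\Rightarrow$(2). We repeat the construction in Proposition \ref{p:main}(1). Sums and compositions of stencil operators are stencil operators, so it suffices to find a stencil operator $\cL_J$ satisfying \eqref{e:L}, given stencil operators $\cH_K$ for $K\subsetneq J$. The conditions \eqref{e:L} are affine and are imposed separately at each $y$. By a locally finite smooth partition of unity on $S_J$, it suffices to construct $\cL_J$ near one point $y^0$.

Identify a template with a word whose letters are real numbers or the symbol $*$, where $*$ in position $j\in J$ stands for $y_j$. Let $S^*$ be the set of words $s$ with $s(y^0)\in S$. It is obtained from $S$ by duplicating the level $y^0_j$ for each $j\in J$. It is therefore admissible, by Theorem \ref{t:cm} and Proposition \ref{p:main}(5).

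On an open neighborhood $O$ of $y^0$ we have
\[
(\cR_Jg)(y)=\sum_ic_i(y)\,g(t^i(y))\qquad(g\in V_J),
\]
with finitely many words $t^i\in S^*_J$ and smooth $c_i$. Put $\nu_y:=\sum_ic_i(y)\delta_{t^i}\in M(S^*_J)$. Suppose that no $y_j$ equals a constant occurring in these words. Then substituting $y$ is injective on the letters used in each position. Since $\cR_J$ vanishes on $\cU_J$, it follows that $\nu_y$ is a cycle. Such $y$ are dense, so by continuity $\nu_y\in Z(S^*_J)$ for all $y\in O$.

The cycles supported on the words $t^i$ form a finite-dimensional space. Choose a basis $(\nu^k)$ and write $\nu_y=\sum_kb_k(y)\nu^k$; the $b_k$ are smooth. Lift each $\nu^k$ to $\mu^k\in Z_J(S^*)$ and define
\[
(\cL_Jf)(y):=\sum_kb_k(y)\sum_{s}\mu^k(\{s\})\,f(s(y)).
\]
Only finitely many words occur and $S$ is open, so all the points $s(y)$ lie in $S$ after $O$ is shrunk. If $f\in V_{\setminus j}$ with $j\in J$, then $f(s(y))$ does not depend on the letter $s_j$, and each inner sum is zero. If $f\in V_J$, the expression equals $(\cR_Jf)(y)$. This proves \eqref{e:L}.

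\medskip\noindent
(3)$\Rightarrow$(1). Let $\nu\in Z(S_J)$ and put $\Lambda(f):=\nu(\cH_Jf)$. This functional vanishes if $f$ does not depend on some $x_j$ with $j\in J$. It equals $\nu(f)$ if $f$ depends only on $\mathbf x_J$, because $\nu$ annihilates $\cU_J$. It depends only on $f|_Q$ for some compact $Q\subset S$. Choose $\eta>0$ such that $S$ contains all points within $\eta$ of $Q$ in the maximum norm.

For each $j$, take a finite grid $A_j$ of mesh less than $\eta$ that spans an interval containing $Q_j$. For $j\in J$, let it also contain the $j$th coordinates of the atoms of $\nu$. Choose a smooth partition of unity $(\varphi_{j,a})_{a\in A_j}$ on $\R$ such that $\varphi_{j,a}(a')=\mathbf 1[a=a']$ on $A_j$, and $\varphi_{j,a}$ vanishes at the points of $Q_j$ farther than $\eta$ from $a$. Define a measure on $\prod_jA_j$ by
\[
\mu(\{\mathbf a\}):=\Lambda\Bigl(\prod_{j\in D}\varphi_{j,a_j}(x_j)\Bigr).
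\]
If $\mathbf a\notin S$, the product vanishes on $Q$. Hence $\mu\in M(S)$. Summation over $a_j$ removes the $j$th factor. For $j\in J$ this shows that $\mu$ is a $J$-cycle, and summation over all $a_j$ with $j\notin J$ gives $\pi_J\mu=\nu$. Thus all cycles lift, and Proposition \ref{p:main}(1) and Theorem \ref{t:cm} apply. \qed

\subsection{Proof of Theorem \ref{t:random}}
Each cell belongs to $S$ independently with probability $p:=1-e^{-n/N}$. We use the following form of \cite[Theorem 5.2]{lei}, obtained by applying it to a bipartite graph.

\begin{lem}\label{l:norm}
For $c_0,c_1>0$ there is a constant $C$ with the following property. Let $B$ be a $k\times k$ matrix with independent $\{0,1\}$ entries, and suppose that $k\max_{a,b}\E B_{ab}\le t$ and $t\ge c_0\log k$. Then $\|B-\E B\|\le C\sqrt t$ with probability at least $1-k^{-c_1}$.
\end{lem}

For a given $J$, a \emph{section} is the possibly empty subset of $[m]^J$ obtained from $S$ by fixing the features outside $J$. The $m^{d-|J|}$ sections are independent, and $Z_J(S)$ is the direct sum of their cycle spaces.

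\subsubsection{The Upper Bound in (1)}
Let $|J|=r$. We show that whp the cubes contained in the sections span $Z:=Z([m]^J)$, so that all cycles of $S_J$ lift. The same statement then applies to smaller sets, since $n_s=o(n_r)$ for $s<r$. The spanning event is increasing in $S$, so we may take $n=(1+\varepsilon)n_r$. Then $mp\to0$ and $Np^{2^r}\sim(1+\varepsilon)^{2^r}r\log m$.

Let $Y$ count the cubes in one section. We have $\E Y\sim2^{-r}m^{2r}p^{2^r}$, which tends to zero because $2r\le2^r<d$. A cube that meets a given cube in $2^i$ points, $i<r$, has $r-i$ new levels and $2^r-2^i\ge r-i$ new points. Hence $\E[Y(Y-1)]=o(\E Y)$ and $\Pr(Y\ge1)\sim\E Y$.

Choose a cube uniformly from each section that contains one. By symmetry, these are independent uniform cubes of $[m]^J$. Whp their number exceeds an independent Poisson variable with mean
\[
M:=(1+\varepsilon)2^{-r}rm^r\log m.
\]
It therefore suffices to treat a Poisson number, with mean $M$, of independent vectors $v=\bigotimes_j(\delta_{a_j}-\delta_{b_j})$, with uniform ordered pairs $a_j\ne b_j$.

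For $E\subseteq J$, let $c_E$ be the corner that uses $b_j$ exactly for $j\in E$. Then
\[
G:=\sum vv^{\top}=\sum_{E,E'\subseteq J}(-1)^{|E|+|E'|}B^{E,E'},
\]
where $B^{E,E'}_{y,y'}$ counts the cubes with $c_E=y$ and $c_{E'}=y'$. The terms with $E=E'$ form a diagonal matrix whose diagonal entries are Poisson with mean $(1+\varepsilon)r\log m$. By the Chernoff bound, whp all $m^r$ of them exceed $\eta\log m$ for some constant $\eta>0$.

Fix $E\ne E'$, let $k$ be the size of their symmetric difference, and write $B=B^{E,E'}$. This matrix is block diagonal with blocks of size $m^k$. Its entries are independent Poisson variables with means $O(m^{-k}\log m)$. Write $B=\sum_{i\ge1}\mathbf 1[B\ge i]$, entrywise. The layers with $i>2r+1$ have expected total sum $o(1)$, so whp they vanish, and their expectation has norm $o(1)$. Lemma \ref{l:norm}, applied to every block of the other layers, gives $\|B-\E B\|=O(\sqrt{\log m})$ whp. Finally, $\E B$ acts on $Z$ as the scalar $Mm^{-r}(1-m)^{-k}=o(1)$.

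Consequently $G$ is whp positive definite on $Z$, and the vectors $v$ span $Z$.

\subsubsection{The Lower Bounds in (1) and (2)}
Passing to subsequences, assume that $p=m^{-\alpha+o(1)}$. In both cases $\alpha>1$ and $\alpha\ge d/2^r$, with equality possible only in (1).

Call two points adjacent if they lie on a common line. For fixed $L$, the expected number of connected $L$-point subsets of $S$ is $O(Np(mp)^{L-1})$. Hence, for a large constant $L$, whp every connected subset has fewer than $L$ points.

Let $|J|=s\ge1$. A \emph{stopping set} is a nonempty connected subset of a section that meets no line in exactly one point. The support of a $J$-cycle is a union of stopping sets, which whp have at most $L$ points. We consider only stopping sets of this size.

By induction on $s$, a nonempty subset of $[m]^s$ that meets no line in exactly one point has at least $2^s$ points, and uses each of its levels at least $2^{s-1}$ times. If it has $q$ points, the total number of levels it uses is therefore at most
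\[
sq/2^{s-1}\le 2s+q-2^s,
\]
and it is a cube if $q=2^s$. Those with $q$ points through a given cell thus number $O(m^{s+q-2^s})$. Since $mp\to0$, the expected number of stopping sets through a given cell is at most
\begin{equation}\label{e:theta}
\theta_0=(1+o(1))\,m^sp^{2^s}.
\end{equation}

\emph{The case $\alpha>d/2^r$.} Let $s\ge1$ be minimal with $\alpha>d/2^s$, so that $s\le r$. We have $n/m^{s-1}\to\infty$. For $s=1$ this is assumed. For $s\ge2$, the inequalities $1<\alpha\le d/2^{s-1}$ give
\[
d-\alpha\ge d(1-2^{1-s})>2^{s-1}-1\ge s-1.
\]
The size of $S_J$ is binomial with mean at least $\frac12\min(n,m^s)$. Hence whp
\[
\dim Z(S_J)\ge|S_J|-sm^{s-1}\ge\tfrac14\min(n,m^s).
\]
On the other hand, $\dim Z_J(S)$ is whp at most the number of points in stopping sets. By \eqref{e:theta}, this number has expectation $O(m^{d+s}p^{2^s})$. This is $o(m^s)$ because $\alpha2^s>d$, and $o(n)$ because $m^sp^{2^s-1}\le(mp)^s\to0$. By Markov's inequality, whp some cycle does not lift.

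\emph{The case $\alpha=d/2^r$.} Take $s=r$. As $d-\alpha>2^r-1\ge r$, whp $S_J=[m]^J$. It suffices to find $y\in[m]^J$ that lies in the support of no cycle of any section, for then a cube through $y$ does not lift. This event is decreasing in $S$, so we may take $n=(1-\varepsilon)n_r$.

The expected number of stopping sets in a section is $O(m^{2r-d}\log m)$, and $2r<d$. Disjoint sets are present independently. For $L$ large, whp no section therefore contains $L$ disjoint stopping sets. In view of the bound on connected sets, whp the union of the stopping sets in each section has at most $L^2$ points.

Say that a section \emph{covers} $y$ if this union contains $y$ and has at most $L^2$ points. Let $\theta\le\theta_0$ be the probability of this event. Permutations of levels that fix $y$ move any $y'\ne y$ to at least $m-1$ positions. Hence a section covers both $y$ and $y'$ with probability at most $L^2\theta/(m-1)$.

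Let $X$ count the points covered by none of the $h:=m^{d-r}$ sections. By \eqref{e:theta}, $h\theta\le(1-\varepsilon+o(1))r\log m$. Thus $\E X=m^r(1-\theta)^h\to\infty$, and
\[
\E[X(X-1)]\le m^{2r}\Bigl(1-2\theta+\frac{L^2\theta}{m-1}\Bigr)^h=(1+o(1))(\E X)^2.
\]
Chebyshev's inequality gives $X>0$ whp, as required.

\subsubsection{Part (3) and the Upper Bound in (2)}
The upper bound in (2) follows from the case $c=\infty$ of (3). Call a point of $S$ \emph{lonely} if it is the only point of $S$ on at least two of its lines. Such a point is an isolated edge in the graph $\Delta(T)$ of a planar slice $T$. If $T$ has another point, then $\tH_0(T)\ne0$ and $S$ is not admissible. The next lemma shows that this is the last obstruction to disappear.

\begin{lem}\label{l:lonely}
If $t:=mp\ge\frac12(d-1)\log m$, then whp $S$ is admissible or has a lonely point.
\end{lem}
\begin{proof}
Call a line \emph{light} if it contains fewer than $t/100$ points of $S$, and \emph{heavy} otherwise. By the Chernoff bound, for large $m$ any $m-5$ given cells contain fewer than $t/100$ points of $S$ with probability at most $e^{-0.9t}$. The following hold whp.
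\begin{itemize}
\item[(a)] For every line $\ell$, at most two light lines are equal to $\ell$ or meet $\ell$ in a point of $S$.
\item[(b)] Every plane contains at most $m^{2/3}$ light lines in each direction.
\item[(c)] In every plane, the $m\times m$ indicator matrix $B$ of $S$ satisfies $\|B-p\mathbf 1\mathbf 1^\top\|=O(\sqrt t)$.
\end{itemize}
For (a), choose $\ell$, at most three meeting points, and three lines. Removing the chosen points and the mutual intersections leaves disjoint sets of at least $m-5$ cells on the three lines. The expected number of violations is therefore $O(m^{d-1}t^3e^{-2.7t})=o(1)$. For (b), parallel lines are light independently with probability at most $m^{-0.45}$, and a binomial tail bound applies. Property (c) follows from Lemma \ref{l:norm}.

Call a point of $S$ \emph{bad} if it lies on two light lines, and let $S'$ be $S$ without its bad points. By (a), no line contains two bad points. Every heavy line thus keeps at least $t/100-1$ points. We verify the hypothesis of Proposition \ref{p:garland} for $S'$.

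Consider the normalized matrix of a planar slice of $S'$, and divide its rows and columns into light and heavy ones. The light--light block is zero. By (c), and because at most one point was deleted from each line, the heavy--heavy block is within $O(t^{-1/2})$ in norm of a matrix of rank one. For a light--heavy block, sum over its points $(a,b)$, with $a$ light and $b$ heavy. By (a), each $b$ occurs at most twice, so
\[
\Bigl|\sum\frac{u_av_b}{\sqrt{d_ad_b}}\Bigr|
\le\Bigl(\sum\frac{u_a^2}{d_a}\Bigr)^{1/2}\Bigl(\sum\frac{v_b^2}{d_b}\Bigr)^{1/2}
\le\Bigl(\frac{2}{t/100-1}\Bigr)^{1/2}\|u\|\|v\|.
\]
The whole matrix is thus within $O(t^{-1/2})$ of rank one, and $\rho=O(t^{-1/2})$.

In a planar slice of $S'_{\setminus l}$, a cell is missing only if the corresponding $l$-line is light. By (b), each row and column misses at most $m^{2/3}$ cells, so $\rho\le m^{2/3}/(m-m^{2/3})$. Also by (b), every plane meets $S'$, so all smaller projections are full products. Hence $S'$ is admissible for large $m$.

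Suppose now that $S$ has no lonely point, and restore the bad points one at a time. At least $d-1$ of the lines through a bad point $\mathbf x$ contain another point of $S$, and that point lies in $S'$. Consider a slice through $\mathbf x$ with $k\ge2$ features. Restoring $\mathbf x$ adds to its complex one top face and at most one other face, which has codimension one. If only the top face is added, no homology is created in degrees at most $k-2$. If both are added, they can be removed by an elementary collapse, and the homology is unchanged. The complex therefore stays Cohen--Macaulay at every step, and $S$ is admissible.
\end{proof}

It remains to count lonely points. By the lower bound in (2), we may assume $n\ge m^{d-3/2}$. Then whp every plane contains two points of $S$, so a lonely point excludes admissibility. The expected number of points that are alone on their lines in two given directions is
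\[
\lambda_m:=Np\,e^{-2(m-1)n/N}.
\]
For finite $c$, substitution gives $\lambda_m\to\frac12(d-1)e^{-c}$. The function $n\mapsto ne^{-2(m-1)n/N}$ is unimodal, and $Np\le n$, with $Np\sim n$ when $p\to0$. It follows that $\lambda_m\to0$ if $c=\infty$ and $\lambda_m\to\infty$ if $c=-\infty$. Lemma \ref{l:lonely} now settles the case $c=\infty$.

Let $c<\infty$, so that $p\to0$. The lines on which distinct points are alone are distinct, and two lines share at most one cell. Hence, for fixed $k$, the probability that $k$ given distinct cells are each alone on two given lines is at most
\begin{equation}\label{e:moment}
p^k(1-p)^{2k(m-1)-O(k^2)}=(1+o(1))(\lambda_m/N)^k.
\end{equation}
If $c=-\infty$, the case $k=2$ and Chebyshev's inequality give a lonely point whp.

Finally, let $c$ be finite and let $X$ count the lonely points. A given cell is lonely with probability $(1+o(1))\binom d2\lambda_m/N$. In all but a fraction $o(1)$ of the $k$-tuples of cells, no two lie on a common line. For such a tuple, condition on its cells being present. The events that they are lonely are then decreasing, so by Harris's inequality the joint probability is at least the product of the individual ones. Together with \eqref{e:moment}, this shows that the $k$th factorial moment of $X$ tends to $\lambda^k$, where
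\[
\lambda=\binom d2\frac{d-1}{2}\,e^{-c}=\frac{d(d-1)^2}{4}\,e^{-c}.
\]
Thus $\Pr(X=0)\to e^{-\lambda}$, and Lemma \ref{l:lonely} completes the proof. \qed

\section{Conclusion}\label{s:concl}
Whether an ID can avoid extrapolation depends only on the data region, and the exact condition is that its record complex be Cohen--Macaulay. For open regions, this condition yields an ID that preserves smoothness. It holds on every convex region, but fails on simple curved ones, where neither ALE nor any other method can meet the ID requirements without extrapolating. For uniformly sampled categorical data, we obtained sharp thresholds for the effects of low order and for the complete decomposition.

Two questions remain. When $r+2\le d\le2^r$, Theorem \ref{t:random} determines only the exponent of the threshold. In addition, Theorem \ref{t:open} does not bound the stencil weights near the boundary of the region, and such bounds would be useful in computation.

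\begin{thebibliography}{99}
\bibitem{apley} D. W. Apley and J. Zhu (2020). Visualizing the effects of predictor variables in black box supervised learning models. \emph{J. R. Stat. Soc. B} 82, 1059--1086.
\bibitem{bennequin} D. Bennequin, O. Peltre, G. Sergeant-Perthuis and J. P. Vigneaux (2020). Extra-fine sheaves and interaction decompositions. arXiv:2009.12646.
\bibitem{chastaing} G. Chastaing, F. Gamboa and C. Prieur (2012). Generalized Hoeffding--Sobol decomposition for dependent variables: application to sensitivity analysis. \emph{Electron. J. Stat.} 6, 2420--2448.
\bibitem{cooley} O. Cooley, N. Del Giudice, M. Kang and P. Spr\"ussel (2020). Vanishing of cohomology groups of random simplicial complexes. \emph{Random Structures Algorithms} 56, 461--500.
\bibitem{dj} J. Dymara and T. Januszkiewicz (2002). Cohomology of buildings and their automorphism groups. \emph{Invent. Math.} 150, 579--627.
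\bibitem{ferrere} B. Ferrere, N. Bousquet, F. Gamboa, J.-M. Loubes and J. Mur\'e (2026). Exact functional ANOVA decomposition for categorical inputs models. arXiv:2603.02673.
\bibitem{friedman} J. H. Friedman (2001). Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.} 29, 1189--1232.
\bibitem{garland} H. Garland (1973). $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. \emph{Ann. of Math.} 97, 375--423.
\bibitem{garsia} A. M. Garsia (1980). Combinatorial methods in the theory of Cohen--Macaulay rings. \emph{Adv. Math.} 38, 229--266.
\bibitem{hkp} C. Hoffman, M. Kahle and E. Paquette (2021). Spectral gaps of random graphs and applications. \emph{Int. Math. Res. Not.} 2021, 8353--8404.
\bibitem{hooker} G. Hooker (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{J. Comput. Graph. Statist.} 16, 709--732.
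\bibitem{idrissi} M. Il Idrissi, N. Bousquet, F. Gamboa, B. Iooss and J.-M. Loubes (2023). Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567.
\bibitem{im} H. Iwasawa and Y. Matsumori (2024). Interaction decomposition of a prediction function. arXiv preprint.
\bibitem{kuskova} V. V. Kuskova, D. Zaytsev and M. Coppedge (2026). When is interaction order identifiable? arXiv:2612.32822.
\bibitem{lei} J. Lei and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 215--237.
\bibitem{lm} N. Linial and R. Meshulam (2006). Homological connectivity of random 2-complexes. \emph{Combinatorica} 26, 475--487.
\bibitem{murai} S. Murai and N. Terai (2009). $h$-vectors of simplicial complexes with Serre's conditions. \emph{Math. Res. Lett.} 16, 1015--1028.
\bibitem{reisner} G. A. Reisner (1976). Cohen--Macaulay quotients of polynomial rings. \emph{Adv. Math.} 21, 30--49.
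\bibitem{sp} G. Sergeant-Perthuis (2019). Intersection property and interaction decomposition. arXiv:1904.09017.
\bibitem{stanley} R. P. Stanley (1979). Balanced Cohen--Macaulay complexes. \emph{Trans. Amer. Math. Soc.} 249, 139--157.
\bibitem{stone} C. J. Stone (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.} 22, 118--171.
\end{thebibliography}

\end{document}
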